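# A Square-Root Law for Adversary-Resilient Network Tomography under Shortest-Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recent distributed algorithms estimate mean link delays from $N$ probing paths, $m$ of which report adversarially, provided that the observation matrix satisfies a nullspace condition. Unstructured matrices can meet this condition with $m/N$ constant. We show that shortest-path routing cannot, and we determine what the best networks achieve, up to logarithmic factors. Suppose the probes follow unique shortest paths and $d$ links have their own unknown means. Then no estimator recovers these means unless $N\ge\max\{d,(2m+1)\sqrt{d/2}\}$. We complement this bound with two probabilistic constructions that use $(d+m\sqrt d)\,\mathrm{polylog}(d)$ paths. In the first, all remaining links share one unknown mean, and the nullspace condition holds with a nearly optimal margin. In the second, no links share a mean, and a $(1-o(1))d$-dimensional space of link statistics, containing every probed path's mean, is recoverable.

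## 1 Introduction

Network tomography infers link delays from end-to-end measurements. When some monitors are adversarial, this becomes a decoding problem over the reals [Fawzi et al., 2014]. Ganesh et al. [2023] gave an online algorithm for it that needs only one report at a time. Thoppe et al. [preprint] derived the algorithm's convergence rate and applied it to tomography, and Roy et al. [2026] refined that rate. These guarantees rest on a nullspace condition for the observation matrix. Thoppe et al. verify it for one adversary in a network where three links have their own means and the other five share a mean. They leave the design of larger robust matrices open.

Without a network, good matrices are plentiful. Gaussian matrices with $O(d)$ rows and $d$ columns tolerate any fixed fraction of adversaries below about $0.239$ [Dwork et al., 2007]. Probes, however, usually follow shortest paths. Repeating each of $d$ linearly independent paths $2m+1$ times tolerates only a fraction of order $1/d$. It is therefore natural to ask where shortest-path tomography lies between these extremes.

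Earlier work does not settle this question. Halder et al. [2025] characterize what is recoverable from a given matrix, but do not optimize over networks. Bartolini et al. [2019] bound the number of identifiable nodes under consistent routing, for Boolean measurements without adversaries. The closest constructions are the overlapping shortest-path systems of Bodwin and Hoppenworth [2023], which Bodwin et al. [2024] showed to have nearly maximal hereditary discrepancy. That conclusion needs many large singular values. Error correction needs something different: *every* nonzero vector in the range of the matrix must be spread out.

We show that the best tolerable fraction is $d^{-1/2}$, up to logarithmic factors. First, a short counting argument gives this limit for all networks and all estimators (Theorem 2.2). Next, in the shared-mean model of Thoppe et al., we construct networks on which their analysis applies at this limit (Theorem 2.3). Finally, we show that sharing is unnecessary if one asks for all but $o(d)$ dimensions and allows an arbitrary decoder (Theorem 2.4). Most of the work lies in the two constructions.

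## 2 Setup, algorithm, and main results

**Setup:** The network is an undirected graph with positive routing weights, which are unrelated to the delays. Worker $i\in[N]:=\{1,\dots,N\}$ probes a path $p_i$, and several workers may probe the same path. Let $P$ be the path-link incidence matrix. An honest worker reports IID samples of its path delay $Y(i)$. An unknown set of at most $m$ workers reports arbitrary values.

Among the links, $d\ge1$ are *free*: each has its own unknown mean. Any other links are divided into classes, with one unknown mean per class. Thus $\mathbb EY=Ax^*$, where $A$ contains the column of $P$ for each free link and the sum of the relevant columns for each class. We write $a_i^\top$ for the rows of $A$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_0$ for the support size. Our lower bound needs one assumption.

$\mathcal C$. ***Consistent routing***: For all $i,j$, the links of $p_i$ that lie on $p_j$ are consecutive along $p_i$.

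This holds whenever each $p_i$ is the unique shortest path between its endpoints, because subpaths of such paths are also uniquely shortest.

**Algorithm:** The algorithm of Ganesh et al. [2023] tracks $\mathbb EY$ by an auxiliary sequence $y_n$. It moves its estimate $x_n$ along $a_i\,\mathrm{sign}(y_n(i)-a_i^\top x_n)$ for a random worker $i$. Its *nullspace condition* ($\mathcal A_2$ in Thoppe et al.) is that the margin

$$\eta:=\min_{|S|=m}\ \min_{x\ne0}\ \frac1{N\|x\|}\Big(\sum_{i\notin S}|a_i^\top x|-\sum_{i\in S}|a_i^\top x|\Big)$$

is positive. Under this condition and standard moment, stepsize, and projection assumptions, Thoppe et al. obtain an $O(1/\sqrt n)$ rate whose constant depends on $\eta$.

To cover all estimators, we use the robust subspace of Halder et al. [2025],

$$\mathcal R_m(A):=\{x:\|Ax\|_0\le2m\}^\perp .$$

We call a statistic $c^\top x^*$ *recoverable* if $c\in\mathcal R_m(A)$.

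**Remark 2.1.** *These are exactly the linear statistics that can be estimated consistently. If $\|Ax\|_0\le2m$, split the support of $Ax$ into sets $S_1,S_2$ of size at most $m$. Adversaries on $S_1$ who add $a_i^\top x$ produce the same reports as adversaries on $S_2$ who subtract it after the delays are shifted by $x$. Conversely, fit the workers' sample means by least squares on the best $N-m$ rows. The error in the fitted path means tends to zero on at least $N-2m$ rows, and the span of any $N-2m$ rows contains $\mathcal R_m(A)$.*

**Main results:** We begin with the limit imposed by routing.

**Theorem 2.2 (Lower bound).** *Suppose $\mathcal C$ holds.*

1. *If all $d$ free means are recoverable, then $N\ge\max\{d,(2m+1)\sqrt{d/2}\}$.*
2. *If $\eta>0$, then $\eta+2m/N\le\sqrt{2/d}$.*
3. *If every link is free, then $\dim\mathcal R_m(P)\le 2N^2/(2m+1)^2$.*

**Theorem 2.3 (Nullspace condition).** *For all sufficiently large $d$, all $m\ge0$, and all $N\ge(d+m\sqrt d)\ln^{13}d$, there is a network with $N$ probing paths, each uniquely shortest, with the following properties. It has at most $d\ln^{13}d$ links, exactly $d$ of them are free, the others form one class, and*

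$$\eta\ge\frac1{\sqrt d\,\ln^7d}.$$

**Theorem 2.4 (No shared means).** *For infinitely many $d$, there is a network with $d$ links, all free, with the following property. For all $m\ge0$ and $N\ge(d+m\sqrt d)\ln^{10}d$, one can choose $N$ probing paths, each uniquely shortest, such that $\mathcal R_m(P)$ is the entire row space of $P$ and has dimension $(1-O(1/\ln d))\,d$.*

**Remark 2.5.** *Theorem 2.3 matches parts 1 and 2 of Theorem 2.2 simultaneously, up to logarithmic factors. Hence, no other estimator on any other consistently routed network with $d$ free links can tolerate polynomially more adversaries than the algorithm above does on these networks. Theorem 2.4 matches part 3 in the same sense.*

## 3 Proofs of the main results

Here we prove Theorem 2.2 and explain the ideas behind the constructions. Their detailed proofs are in Appendices A and B.

The lower bound follows from a robust version of the counting used by Bartolini et al. [2019]. It is also a bound of the type given by the packing lemma of Haussler [1995].

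**Lemma 3.1.** *Suppose $\mathcal C$ holds. If $k$ columns of $P$ have Hamming distance at least $D>0$ from each other and from zero, then $k\le2N^2/D^2$.*

*Proof.* Suppose $p_i$ contains $k_i$ of the corresponding links. List their columns in order along $p_i$, with the zero vector at both ends. By $\mathcal C$, each of the $N$ coordinates changes at most twice along this list. Hence $k_iD\le2N$. Each column has at least $D$ ones, so $kD\le\sum_ik_i\le2N^2/D$. □

*Proof of Theorem 2.2.* Let $D$ be the least distance between two members of the list consisting of the free columns and zero. By Lemma 3.1, $D\le N\sqrt{2/d}$. This distance is realized by an $x$ that is a coordinate vector of a free link or a difference of two such vectors. Thus $\|x\|\ge1$, and $Ax$ has exactly $D$ nonzero entries, all equal to $\pm1$.

Recoverability of the free means forces $D\ge2m+1$. It also forces $N\ge d$, since $\mathcal R_m(A)$ lies in the row space of $A$. This proves part 1. If $\eta>0$, choosing $S$ to cover as much of the support of $Ax$ as possible gives $D>2m$ and $\eta\le(D-2m)/N$. This proves part 2.

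For part 3, take a maximal family of columns as in Lemma 3.1 with $D=2m+1$. Every other column is within distance $2m$ of zero or of a member of the family. For $c\in\mathcal R_m(P)$, the corresponding coordinate of $c$ is therefore zero or equal to that member's coordinate. So $c$ is determined by its coordinates on the family. □

Both constructions are cyclic lifts of a *template*. This is a multigraph with layers $0,\dots,\Lambda$ and links between consecutive layers. Each link $e$ has a real cost $w(e)$ and an integer shift $\sigma(e)$, and parallel links have distinct shifts. A *route* is a $\Lambda$-link path from the first layer to the last. Its cost and shift are sums over its links. A route is *exposed* if, for some real $\lambda$, it uniquely minimizes $w-\lambda\sigma$ among routes with the same endpoints.

The *$H$-lift* has a node $(v,y)$ for each template node $v$ and each $y\in\mathbb Z_H$. If $e$ goes from $v$ to $v'$ in the next layer, the link $(e,y)$ joins $(v,y)$ to $(v',y+\sigma(e))$. Its routing weight is $w_0+w(e)$, where $w_0>(2\Lambda+1)\max_e|w(e)|$. Each route $r$ lifts to $H$ paths $(r,b)$, indexed by the starting height $b$.

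**Lemma 3.2.** *If the shifts of any two routes differ by less than $H$, every lift of an exposed route is a unique shortest path.*

*Proof.* By the choice of $w_0$, any path with more than $\Lambda$ links is heavier. Any other competitor is the lift of a different route with the same endpoints and the same shift modulo $H$. The two shifts are then equal, so the competitor has strictly larger cost. □

Assign values $u(e,y)$ to the links, and let $v(r,b)$ be the resulting path sums. For $z^H=1$, put $\hat u_e(z)=\sum_yu(e,y)z^{-y}$ and $\hat v_r(z)=\sum_bv(r,b)z^{-b}$. If $h_r(e)$ is the total shift preceding $e$ on $r$, then

$$\hat v_r(z)=\sum_{e\in r}z^{h_r(e)}\,\hat u_e(z).\tag{1}$$

From now on, $L$ is a sufficiently large integer, $\ell=\lceil\ln L\rceil$, and $c,C$ are positive absolute constants that may change between occurrences.

**The template for Theorem 2.3:** Set

$$B=\ell^9,\qquad T=\ell^3,\qquad M=BL,\qquad H=4BTL.$$

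For $s,t\in[L]$, draw independent integers $\mu_{s,t}$ that equal $a\in[L]$ with probability $1/(2La^2)$ and are zero otherwise. Let $\nu(s,t)=\sum_{s'\le s,\,t'\le t}\mu_{s',t'}$. For $j\in[B]$ and $t\in[L]$, independently draw $\epsilon_{j,t}$ uniformly from $\{0,\dots,T-1\}$. Identify $r\in[M]$ with $(j,s)\in[B]\times[L]$ in lexicographic order. Define $h_r(0)=0$ and

$$h_r(t)=\nu(s,t)+(j-1)\big(\nu(L,t)+2Tt\big)+\epsilon_{j,t}.$$

The increment $\Delta_r(t)=h_r(t)-h_r(t-1)$ is nondecreasing in $r$. This is clear for fixed $j$. When $j$ increases, the added $2T$ outweighs the change in the $\epsilon$ terms.

The template is a chain of $L$ stages. Stage $t$ is a bundle of parallel links, one for each distinct shift in $\{\Delta_r(t)\}_r$, followed by one link $e_t$ of zero shift and cost. The bundle link of shift $\sigma$ costs $\sum_{r'}\max\{\sigma-\Delta_{r'}(t),0\}$. At $\sigma=\Delta_r(t)$, this convex function has left slope at most $r-1$ and right slope at least $r$. Hence the route $r$ with shifts $\Delta_r(1),\dots,\Delta_r(L)$ is exposed by $\lambda=r-1/2$. Similar monotone increments underlie the digital segments of Christ et al. [2012].

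We probe all lifts of these $M$ routes and choose the free links among the $(e_t,y)$ with $y$ **even**. For $u$ supported on free links, let $F(z)=(\hat u_{e_t}(z))_{t\in[L]}$. By (1), the $j$-th block of $\hat v(z)$ is $V_jD_jF(z)$, where

$$U(z)=\big(z^{\nu(s,t)}\big)_{s,t},\qquad V_j=U(z)\,\mathrm{diag}_t\big(z^{(j-1)(\nu(L,t)+2Tt)}\big),\qquad D_j=\mathrm{diag}_t\big(z^{\epsilon_{j,t}}\big).$$

The next two lemmas bound these blocks from above and below. We write $\langle\alpha\rangle$ for the distance from $\alpha$ to the nearest integer.

**Lemma 3.3.** *If $z=e^{2\pi\mathrm i\alpha}$ and $\langle\alpha\rangle\ge1/L$, then $\big(\mathbb E\|U(z)\|^{2\ell}\big)^{1/\ell}\le CL\ell^4/\langle\alpha\rangle$.*

**Lemma 3.4.** *Fix a constant $C_1$, a point $z$ with $|z|=1$ and $\operatorname{Re}z\le0$, and a value of $\mu$ with $\|U(z)\|^2\le C_1L\ell^4$. With probability at least $1-L^{-3}$ over $\epsilon$,*

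$$\sum_{j=1}^B\|V_jD_jF\|_1\ge cM\ell^{-1/2}\|F\|\qquad\text{for all }F\in\mathbb C^L.\tag{2}$$

The main obstacle is that $U(z)$ degenerates to rank one at $z=1$. We handle it in two ways. The heavy tail of $\mu$ limits the blow-up in Lemma 3.3 to $1/\langle\alpha\rangle$, whose average is logarithmic. The restriction to even heights gives $F(z)=F(-z)$, so (2) is never needed near $z=1$.

For Theorem 2.4, the bundle links would be unknown too, and each new route in the chain above introduces a new link. We therefore use a template with many more exposed routes than links. It is a three-digit version of the parametric shortest-path constructions of Carstensen [1983] and Mulmuley and Shah [2001].

## 4 Numerical illustration

Theorem 2.2 is non-asymptotic. If $m/N\ge\varepsilon$ and every link is free, the recoverable dimension is less than $1/(2\varepsilon^2)$, however many links and workers there are.

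| Fraction of adversaries | 23.9% | 10% | 5% | 1% |
|---|---|---|---|---|
| Recoverable dimension is at most | 8 | 49 | 199 | 4999 |

In particular, consistent routing cannot reach the Gaussian threshold even for nine links. The constructions, in contrast, are asymptotic. Their bounds improve on plain repetition only for very large $d$.

## 5 Conclusions and future directions

Under unique shortest-path routing, the best networks need $d+m\sqrt d$ paths, up to logarithmic factors, to recover $d$ free means against $m$ adversaries when the other links may share a mean. The existing online algorithm already works at this limit.

Two gaps remain. Theorem 2.3 uses a shared class. Theorem 2.4 avoids it, but does not establish the nullspace condition and leaves $o(d)$ dimensions unidentifiable even without adversaries. We do not know whether the nullspace condition can hold at the same scale with every link free. In addition, both constructions are probabilistic, and we have not optimized their logarithmic factors.

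## References

N. Bartolini et al. On fundamental bounds of failure identifiability by Boolean network tomography. arXiv:1903.10636, 2019.

G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. In *ICALP*, 2024.

G. Bodwin and G. Hoppenworth. Folklore sampling is optimal for exact hopsets: Confirming the $\sqrt n$ barrier. In *FOCS*, 2023.

P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. In *STOC*, 2022.

T. Christ, D. Pálvölgyi, and M. Stojaković. Consistent digital line segments. *Discrete & Computational Geometry*, 47, 2012.

C. Dwork, F. McSherry, and K. Talwar. The price of privacy and the limits of LP decoding. In *STOC*, 2007.

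H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59(6), 2014.

S. Ganesh, A. Reiffers-Masson, and G. Thoppe. Online learning with adversaries: A differential-inclusion analysis. In *CDC*, 2023.

V. Halder, A. Reiffers-Masson, A. Aïssa-El-Bey, and G. Thoppe. Robustness to sparse adversarial corruption in arbitrary linear measurements: Beyond exact recovery. arXiv:2510.24215, 2025.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63, 2001.

N. Roy, V. Halder, G. Thoppe, A. Reiffers-Masson, M. Dhanakshirur, Naman, and A. Azor. Tight convergence rates for online distributed linear estimation with adversarial measurements. arXiv:2604.06282, 2026.

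M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42(6), 1996.

T. Tao. An uncertainty principle for cyclic groups of prime order. *Mathematical Research Letters*, 12, 2005.

T. Tao. *Topics in Random Matrix Theory*. AMS, 2012.

G. Thoppe, M. Dhankshiru, N. Roy, A. Reiffers-Masson, Naman, and A. Azor. Adversary-resilient distributed estimation using intermittent and heterogeneous data with application to network tomography. Preprint.

## A Detailed proof of Theorem 2.3

*Proof of Lemma 3.3.* We first bound the characteristic function of a single $\mu=\mu_{s,t}$. We have $\mathbb P(\mu=0)\ge1/2$, and $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$. So, for $\langle\theta\rangle\ge1/L$,

$$1-|\mathbb Ee^{2\pi\mathrm i\theta\mu}|^2\ \ge\sum_{1\le a\le1/(2\langle\theta\rangle)}\frac{1-\cos2\pi a\theta}{2La^2}\ \ge\ \frac{\langle\theta\rangle}{L}.\tag{3}$$

Next, expand the right side of $\|U\|^{2\ell}\le\operatorname{tr}(UU^*)^\ell$ over $s_1,\dots,s_\ell,t_1,\dots,t_\ell\in[L]$, with cyclic indices. Each term is $z$ raised to the power $\sum_{s,t}W(s,t)\mu_{s,t}$, where

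$$W(s,t)=\sum_{k=1}^\ell\big(\mathbb 1\{s\le s_k\}-\mathbb 1\{s\le s_{k+1}\}\big)\mathbb 1\{t\le t_k\}.$$

Rank the $s_k$ in increasing order, breaking ties by index. Let $\xi_1,\dots,\xi_{\ell-1}\ge0$ be the consecutive gaps. Let $\chi_i\in\{0,1\}^\ell$ indicate the indices of rank greater than $i$. Define $\xi'_j$ and $\chi'_j$ likewise from the $t_k$. On the product of the $i$-th and $j$-th gaps, which has $\xi_i\xi'_j$ points, $W$ takes the value

$$W_{ij}=\sum_k\big(\chi_i(k)-\chi_i(k+1)\big)\chi'_j(k),\qquad|W_{ij}|\le\ell.$$

The matrix $(W_{ij})$ depends only on the two rankings. We claim that it is invertible modulo every prime. Suppose $\sum_ib_iW_{ij}=0$ for all $j$, and put $\chi=\sum_ib_i\chi_i$. The cyclic difference of $\chi$ is orthogonal to every $\chi'_j$ and to the all-ones vector. These vectors form a basis, so $\chi$ is constant. It vanishes at the index of rank one, so $\chi=0$ and $b=0$.

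By Dirichlet's approximation theorem, there is a reduced fraction $a/q$ with $1\le q\le2\ell$ and $|\alpha-a/q|\le1/(2\ell q)$. Choose a prime dividing $q$, or any prime if $q=1$. By the claim, there is a permutation $\pi$, depending only on $\alpha$ and the rankings, such that this prime divides no $W_{i,\pi(i)}$.

If $q=1$, then $\langle\alpha W_{i,\pi(i)}\rangle\ge\langle\alpha\rangle$. If $q\ge2$, this distance is at least $1/q-1/(2q)\ge1/(4\ell)$. In both cases, it is at least

$$\beta:=\min\{\langle\alpha\rangle,1/(4\ell)\}\ge\max\{1/L,\langle\alpha\rangle/(2\ell)\}.$$

By (3) and independence, the expectation of the term has modulus at most $\prod_i\exp(-\beta\xi_i\xi'_{\pi(i)}/(2L))$. A term is determined by its two rankings, its two smallest values, and its gaps. Moreover,

$$\sum_{\xi,\xi'=0}^{L-1}e^{-\beta\xi\xi'/(2L)}\le2L+\sum_{\xi=1}^{L}\frac{2L}{\beta\xi}\le\frac{CL\ell}\beta.$$

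Therefore $\mathbb E\|U\|^{2\ell}\le(\ell!)^2L^2(CL\ell/\beta)^{\ell-1}$. Taking $\ell$-th roots proves the lemma. □

Lemma 3.4 is an analogue of the uniform bounds for stacked randomized Hadamard matrices of Cherapanamjeri and Nelson [2022]. Its proof uses Talagrand's inequality in the form of [Tao, 2012, Theorem 2.1.13]: a convex $\kappa$-Lipschitz function of independent complex variables, each bounded by $2$, deviates from its mean by at least $\tau$ with probability at most $C\exp(-c\tau^2/\kappa^2)$.

*Proof of Lemma 3.4.* Let $\zeta_{j,t}=z^{\epsilon_{j,t}}-\mathbb Ez^{\epsilon_{j,t}}$, and define the seminorm

$$\Phi(F)=\frac1M\sum_j\|V_j\,\mathrm{diag}_t(\zeta_{j,t})F\|_1 .$$

We have $\|V_jF\|_1\le CL\ell^2\|F\|$, so $\Phi(F)\le C\ell^2\|F\|$. Also, $|1-z|\ge1$ gives $|\mathbb Ez^{\epsilon_{j,t}}|\le2/T$. Hence the left side of (2), divided by $M$, differs from $\Phi(F)$ by at most $C\|F\|/\ell$. It thus suffices to show $\Phi(F)\ge c\ell^{-1/2}$ for all unit vectors $F$.

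For $k\in[L]$, call a pair $(F',F'')$ *$k$-admissible* if the two vectors have disjoint supports of size at most $k$, both have norm at most one, and $\|F''\|_\infty^2\le1/k$. Fix such a pair, and condition on the $\zeta_{j,t}$ with $t$ outside the support of $F''$. Then $\Phi(F'+F'')$ is convex in the remaining variables, with Lipschitz constant at most $C\ell^2/\sqrt{Bk}$.

By Jensen's inequality, its conditional mean is at least $\Phi(F')$. This mean is also at least $c\|F''\|$. Indeed, each of the $M$ entries in the definition of $\Phi$ has the form $b+\Sigma$, where $b$ is fixed and $\Sigma$ is a sum of independent centered terms. Since the entries of $V_j$ have modulus one, $\mathbb E|\Sigma|^2\ge\|F''\|^2/2$ and $\mathbb E|\Sigma|^4\le C\|F''\|^4$. Hölder's inequality gives $\mathbb E|\Sigma|\ge c\|F''\|$. Finally, $|b|\le\mathbb E|b+\Sigma|$ gives $\mathbb E|b+\Sigma|\ge\mathbb E|\Sigma|/2$.

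With $\tau=\ell^{-7/4}$, Talagrand's inequality now shows that

$$\Phi(F'+F'')\ge\max\{\Phi(F'),\,c\|F''\|\}-\tau\tag{4}$$

fails with probability at most $C\exp(-ck\ell^{3/2})$. The $k$-admissible pairs have a $1/L$-net, itself made of $k$-admissible pairs, of size at most $e^{Ck\ell}$. Take a union bound over $k$ and these nets. Since $\Phi(F)\le C\ell^2\|F\|$, it follows that, with probability at least $1-L^{-3}$, (4) holds for all admissible pairs with $2\tau$ in place of $\tau$.

Now sort the coordinates of a unit vector $F$ by decreasing modulus. Let $F^{(i)}$ keep those with ranks in $[2^i,2^{i+1})$. There are at most $2\ell$ pieces, and $(\sum_{i'<i}F^{(i')},F^{(i)})$ is $2^i$-admissible. Apply the second bound in (4) to the piece of largest norm, and the first bound to every later piece. This gives

$$\Phi(F)\ge c(2\ell)^{-1/2}-4\ell\tau\ge c'\ell^{-1/2}.\qquad\square$$

*Proof of Theorem 2.3.* Let $L$ be the least integer with $LH/2=2L^2\ell^{12}\ge d$. Declare any $d$ of the links $(e_t,y)$ with even $y$ to be free. Then

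$$\ell\le\ln d,\qquad H\le C\sqrt d\,\ell^6,\qquad N_0:=MH\le Cd\ell^9.\tag{5}$$

We fix an outcome with three properties, where $z$ ranges over the $H$-th roots of unity:

- (i) $\nu(L,L)\le TL$;
- (ii) $H^{-1}\sum_z\|U(z)\|^2\le CL\ell^5$;
- (iii) inequality (2) holds for every $z$ with $\operatorname{Re}z\le0$.

Such an outcome exists. Since $\mathbb E\nu(L,L)\le L\ell$, (i) fails with probability at most $\ell^{-2}$. The average in (ii) has expectation at most $CL\ell^5$, by Lemma 3.3 and the bound $\|U\|^2\le L^2$ for $\langle\alpha\rangle<1/L$. So (ii), with a larger constant, fails with probability at most $1/4$. For each $z$ with $\operatorname{Re}z\le0$, Lemma 3.3 and Markov's inequality give $\|U(z)\|^2\le C_1L\ell^4$ except with probability $L^{-3}$. By Lemma 3.4, (iii) fails with probability at most $2HL^{-3}$.

By (i), the shift of every route lies in $[h_1(L),h_M(L)]\subseteq[0,3BTL]$. Hence Lemma 3.2 applies. Bundle $t$ has at most $1+\Delta_M(t)-\Delta_1(t)$ links, so the lift has at most $H(2L+H)\le Cd\ell^{12}$ links.

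Let $A_0$ be the observation matrix when each of the $N_0$ lifted paths is probed once. Take any $x\in\mathbb R^{d+1}$, with class coordinate $x_0$. Let $u$ equal $x_e-x_0$ on each free link $e$ and zero elsewhere, and let $v$ be its path sums. Every path has $2L$ links, so

$$A_0x=v+2Lx_0\mathbf 1.$$

Put $F_*=\max_z\|F(z)\|$. Since $F(z)=F(-z)$, the maximum is attained at some $z$ with $\operatorname{Re}z\le0$. There the transform of $\mathbf 1$ vanishes, so (iii) gives

$$\|A_0x\|_1\ge\|\hat v(z)\|_1\ge cM\ell^{-1/2}F_*.$$

Parseval's identity and (ii) give $\|u\|\le F_*$ and $\|v\|^2\le CM\ell^5F_*^2$. Therefore

$$\|u\|\le\frac{C\sqrt\ell}M\|A_0x\|_1,\qquad\|v\|\le\frac{C\ell^3}{\sqrt M}\|A_0x\|_1.$$

Also, $2L|x_0|N_0\le\|A_0x\|_1+\sqrt{N_0}\|v\|$, so $2L|x_0|\sqrt{N_0}\le C\ell^3M^{-1/2}\|A_0x\|_1$. Since $\|x\|\le\|u\|+\sqrt{N_0}|x_0|$ and $\ell^3\sqrt M\le L$, we conclude that

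$$\|A_0x\|\le\frac{C\ell^3}{\sqrt M}\|A_0x\|_1,\qquad\|x\|\le\frac{C\sqrt\ell}M\|A_0x\|_1.\tag{6}$$

By (5), $N\ge N_0$. Form $A$ by repeating each row $\lfloor N/N_0\rfloor$ or $\lceil N/N_0\rceil$ times, for $N$ rows in total. Then (6) holds for $A$ with $N/H$ in place of $M$. For $|S|=m$, (5) and the assumption on $N$ give

$$\sum_{i\in S}|a_i^\top x|\le\sqrt m\,\|Ax\|\le C\ell^3\sqrt{mH/N}\,\|Ax\|_1\le\tfrac14\|Ax\|_1.$$

Consequently,

$$\eta\ge\min_{x\ne0}\frac{\|Ax\|_1}{2N\|x\|}\ge\frac c{H\sqrt\ell}\ge\frac1{\sqrt d\,\ln^7d}.\qquad\square$$

## B Detailed proof of Theorem 2.4

**Template:** The layers are $\mathsf I_1,\mathsf J_1,\mathsf K_1,\dots,\mathsf I_L,\mathsf J_L,\mathsf K_L,\mathsf I_{L+1}$, and consecutive layers are completely joined. The $\mathsf I$ and $\mathsf J$ layers have nodes $0,\dots,\ell-1$. The $\mathsf K$ layers have nodes $0,\dots,\ell$.

Put $b=4\ell$ and $Z=L\ell^3$. A *cell* is a triple $\gamma=(i,j,q)\in\{0,\dots,\ell-1\}^3$. We will choose numbers $\rho_t(j,q),\rho'_t(q,i)\in[Z]$, which define the thresholds $\theta_t(\gamma)=\rho_t(j,q)+\rho'_t(q,i)$. The shifts and costs are as follows.

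| Link | Shift | Cost |
|---|---|---|
| $i\in\mathsf I_t$ to $j\in\mathsf J_t$ | $\sigma_{ij}=\ell^7i+\ell^4j$ | $\ell^7b^2i^2/2+\ell^4(b^2ij+bj^2/2)$ |
| $j\in\mathsf J_t$ to $k\in\mathsf K_t$ | $0$ | $bjk+\sum_{q<k}\big(q+\rho_t(j,q)/(6Z)\big)$ |
| $k\in\mathsf K_t$ to $i\in\mathsf I_{t+1}$ | $k$ | $b^2ik+\sum_{q<k}\rho'_t(q,i)/(6Z)$ |

For each cell $\gamma=(i,j,q)$ and each integer $p\in[-Z,3Z]$, we define a route $(\gamma,p)$. It visits $i$ in every $\mathsf I$ layer, $j$ in every $\mathsf J$ layer, and

$$k_t=q+\mathbb 1\{\theta_t(\gamma)\le p\}$$

in $\mathsf K_t$.

**Lemma B.1.** *Every route $(\gamma,p)$ is exposed.*

*Proof.* Let $\kappa=q+(p+1/2)/(6Z)$ and $\lambda=b^2i+bj+\kappa$. Then $|\kappa|\le b/4$ and $|\lambda-b^2i|\le b^2/4$. Consider a minimizer of $w-\lambda\sigma$ among routes that start and end at $i$.

An interior $\mathsf I$ node $i'$ contributes $\ell^7b^2(i'-\lambda/b^2)^2/2$, up to a constant and terms of size $O(\ell^8)$. Replacing $i'\ne i$ by $i$ lowers this square term by at least $4\ell^9$. So all $\mathsf I$ nodes equal $i$.

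Given this, a $\mathsf J$ node $j'$ contributes $\ell^4b(j'-j-\kappa/b)^2/2$, up to a constant and terms of size $O(\ell^3)$. Replacing $j'\ne j$ by $j$ lowers the square term by at least $\ell^5$. So all $\mathsf J$ nodes equal $j$.

Finally, the node $k\in\mathsf K_t$ contributes $\sum_{q'<k}\big(q'+\theta_t(i,j,q')/(6Z)-\kappa\big)$. The summands are negative for $q'<k_t$ and positive otherwise, so $k=k_t$. □

Call a set of $\ell$ cells *spread* if its pairs $(j,q)$ are all distinct or its pairs $(q,i)$ are all distinct. The next two lemmas form a unique-neighbor argument in the spirit of Sipser and Spielman [1996].

**Lemma B.2.** *The numbers $\rho,\rho'$ can be chosen so that the following holds. Take any $\mathcal T\subseteq[L]$ of size $s\ge1$ and any spread sets $(\Gamma_t)_{t\in\mathcal T}$, and put $R=\lceil L/s\rceil$. Then at least $s/2$ indices $t\in\mathcal T$ have a cell $\gamma\in\Gamma_t$ with*

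$$|\theta_t(\gamma)-\theta_{t'}(\gamma)|>2R\qquad\text{for all }t'\in\mathcal T\setminus\{t\}.\tag{7}$$

*Proof.* Choose all these numbers independently and uniformly from $[Z]$. If the property fails, at least $s\ell/2$ pairs $(t,\gamma)$ with $\gamma\in\Gamma_t$ have a partner $t'$ violating (7). Averaging over red-blue colorings of $\mathcal T$ gives a coloring in which at least $a=\lceil s\ell/8\rceil$ of these pairs have a red $t$ and a blue partner.

There are at most $(2L)^s$ colored sets $\mathcal T$. There are at most $\binom{s\ell^3}a\le(8e\ell^2)^a$ choices of $a$ pairs. Fix a choice in which the cells of each red $t$ lie in a spread set. Condition on all variables of blue indices. For each red $t$, also condition on one of the arrays $\rho_t,\rho'_t$, chosen so that its cells use distinct entries of the other array.

The $a$ thresholds are now independent, and each is uniform on $Z$ integers. Each is within $2R$ of a blue threshold at the same cell with probability at most $s(4R+1)/Z\le9/\ell^3$. So the failure probability is at most

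$$\sum_{s\ge1}(2L)^s(72e/\ell)^{s\ell/8}<1$$

for large $L$. □

Fix such a choice. Call functions $g(j,k)$ and $g'(k,i)$ *normalized* if both vanish for $k\in\{0,1\}$ and $g'(k,0)=0$ for all $k$.

**Lemma B.3.** *Let $\phi,\psi_t,g_t,g'_t$ take values in any field, with each pair $g_t,g'_t$ normalized. If these coefficients are not all zero, then*

$$\omega(\gamma,p)=\phi(i,j)+\sum_{t=1}^L\big[k_t\psi_t(i,j)+g_t(j,k_t)+g'_t(k_t,i)\big]$$

*is nonzero on at least $L/2$ of the pairs $(\gamma,p)$.*

*Proof.* Let $\delta_t(i,j,q)$ be the change in the $t$-th bracket when $k_t$ goes from $q$ to $q+1$. If $\delta_t\equiv0$, that bracket vanishes for all values of $k_t$. Setting $k_t=1$, and then $i=0$, shows that $\psi_t,g_t,g'_t$ all vanish. So, if $\mathcal T=\{t:\delta_t\not\equiv0\}$ is empty, then $\omega=\phi\ne0$ and the claim is immediate.

Otherwise, we check that the support of each $\delta_t$, $t\in\mathcal T$, contains a spread set. If $\delta_t$ does not depend on $q$, fix a suitable $(i,j)$ and vary $q$. If it does, two of its $q$-slices differ by a nonzero function $G(j)+G'(i)$. When $G$ is nonconstant, this function is nonzero somewhere for every $i$. When $G$ is constant, it is nonzero somewhere for every $j$. Wherever it is nonzero, so is one of the two slices. This yields $\ell$ cells of the support with distinct $i$ or with distinct $j$.

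Apply Lemma B.2 to these spread sets. For fixed $\gamma$, the function $\omega(\gamma,p)$ is a constant plus $\sum_{t\in\mathcal T}\delta_t(\gamma)\mathbb 1\{\theta_t(\gamma)\le p\}$. For a pair $(t,\gamma)$ supplied by the lemma, it therefore takes two different constant values on $[\theta_t(\gamma)-R,\theta_t(\gamma))$ and $[\theta_t(\gamma),\theta_t(\gamma)+R)$. This gives $R$ nonzero entries. By (7), different pairs give disjoint sets of entries. The total is at least $sR/2\ge L/2$. □

*Proof of Theorem 2.4.* All route shifts lie in $[0,2L\ell^8]$. Take a prime $H\in(2L\ell^8,4L\ell^8]$, and probe every lift of every route $(\gamma,p)$ once. These paths are uniquely shortest by Lemmas 3.2 and B.1. The numbers of links and paths are

$$d=HL(3\ell^2+2\ell)=\Theta(L^2\ell^{10}),\qquad N_0=H\ell^3(4Z+1)=\Theta(L^2\ell^{14}).$$

Let $P_0$ be their incidence matrix. By (1), the Fourier transform block-diagonalizes $P_0$, with one block $\Pi(z)$ for each $H$-th root of unity $z$.

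*A normal form.* Apply $\Pi(z)$ to an input with entries in $\mathbb Q(z)$. The entry of the output at $(\gamma,p)$ is $\sum_tz^{y_t}Q_t(i,j,k_t)$, where

$$y_t=t\sigma_{ij}+k_1+\dots+k_{t-1},\qquad Q_t(i,j,k)=f_t(i,j)+g_t(j,k)+g'_t(k,i).$$

Here $z^{\sigma_{ij}}f_t$, $g_t$, and $g'_t$ are the input values on the three kinds of links. Suppressing $(i,j)$, define $\phi_{L+1}=0$ and $\phi_t=Q_t(0)+z^{\sigma_{ij}}\phi_{t+1}$. Write $(k)_z=1+z+\dots+z^{k-1}$, with $(0)_z=0$. Then

$$Q_t(k)-\phi_t+z^{\sigma_{ij}+k}\phi_{t+1}=Q_t(k)-Q_t(0)+(k)_z\,(z-1)z^{\sigma_{ij}}\phi_{t+1}.$$

Set $k=k_t$, multiply by $z^{y_t}$, and sum over $t$. Since $y_{t+1}=y_t+\sigma_{ij}+k_t$, the $\phi$ terms on the left telescope. The output thus has the form

$$\phi(i,j)+\sum_tz^{y_t}\big[(k_t)_z\,\psi_t(i,j)+\tilde g_t(j,k_t)+\tilde g'_t(k_t,i)\big],\tag{8}$$

where $\phi=z^{\sigma_{ij}}\phi_1$, and $\tilde g_t,\tilde g'_t$ vanish at $k=0$. To normalize them, first move $\tilde g'_t(k,0)$ into $\tilde g_t$. Then move $(k)_z\tilde g_t(j,1)$ and $(k)_z\tilde g'_t(1,i)$ into the $\psi_t$ term.

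*Nonzero coefficients give at least $L/2$ nonzero entries in (8).* For $z=1$, this is Lemma B.3 over $\mathbb Q$. For $z\ne1$, we use the reduction familiar from proofs of Chebotarëv's theorem [Tao, 2005]. Rescale the coefficients so that they lie in $\mathbb Z[z]$ and are not all divisible by $1-z$. Since $H$ is prime, $\mathbb Z[z]/(1-z)=\mathbb F_H$. In this quotient, $z$ becomes $1$ and $(k)_z$ becomes $k$. Lemma B.3 over $\mathbb F_H$ then shows that at least $L/2$ entries have a nonzero reduction.

*Distance.* Suppose $0<\|P_0x\|_0<L/2$. Since $P_0$ is an integer matrix, there is also a rational $x$ with this property. For $v=P_0x$, choose $z$ with $\hat v(z)\ne0$. Its coefficients in (8) are not all zero, so $\|v\|_0\ge\|\hat v(z)\|_0\ge L/2$. This is a contradiction.

*Rank.* Let $z\ne1$, and restrict to inputs for which $g_t,g'_t$ are already normalized. Then $Q_t(0)=f_t$, and the coefficients in (8) are $z^{\sigma_{ij}}\phi_1$, $(z-1)z^{\sigma_{ij}}\phi_{t+1}$, $g_t$, and $g'_t$. They all vanish only for the zero input. So $\Pi(z)$ is injective on a space of dimension

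$$L\big[\ell^2+\ell(\ell-1)+(\ell-1)^2\big]\ge3L(\ell-1)^2.$$

Summing over $z\ne1$ gives $\operatorname{rank}P_0\ge3(H-1)L(\ell-1)^2=(1-O(1/\ln d))\,d$.

*Repetition.* We have $N_0=O(d\ell^4)$ and $N_0/L=O(\sqrt d\,\ell^9)$. The assumption on $N$ therefore gives $N\ge N_0$ and $N>8mN_0/L$. Form $P$ with $N$ rows by repeating each row of $P_0$ at least $\lfloor N/N_0\rfloor$ times. Every nonzero $Px$ then has at least $NL/(4N_0)>2m$ nonzero entries. Hence $\mathcal R_m(P)=(\ker P)^\perp$, which is the row space of $P$. □
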